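# Maximal Coordination Sets for Path Following of Fixed-Wing Unmanned Aerial Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large a coordination set for fixed-wing UAVs can be. Such a set is a closed neighborhood of zero path following error in which a fleet can be kept forever without overtaking, however closely the UAVs start. We consider identical planar kinematic UAVs with bounded angular speed and forward speed in a positive interval, flying in a corridor around a $\mathcal C^2$ path of bounded curvature. We construct an explicit family of coordination sets, with at most two parameters, such that every coordination set lies in one of them. The family depends on the path only through the infimum and supremum of its curvature, and is the same for all fleets of two or more UAVs. The upper bound allows centralized control with full knowledge of the path. Nevertheless, each member is realized by a continuous law that uses only a UAV's own error, the local curvature, and the arc distance to the UAV ahead. Under this law the path following errors decay exponentially. So do the spacing errors, on both open and closed paths, if the parameters are below a speed that can be flown along the whole path. Otherwise one scheduled switch achieves the same result.

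## I. Introduction

### A. Motivation

A fixed-wing UAV cannot wait for its neighbors. For this reason Chen, Cong, Wang, Xu and Shen [1] coordinate a fleet only inside a *coordination set* of path following errors, chosen according to two principles:

- the errors can be kept in the set;
- while they are in it, no UAV needs to overtake another.

They take the set to be a hexagon and maximize its area subject to sufficient inequalities.

This leaves open what the two principles themselves allow. The size of the set might be limited by the aircraft. It might instead be limited by the hexagonal shape, by the estimates, or by the use of local information. We therefore ask: *what are the largest coordination sets when every shape and every controller is allowed?*

### B. Related Work

The hybrid architecture built around a coordination set is due to Lan, Yan and Lin [2]. Speed constraints and the two principles appear in [1], which is the closest work to ours. There, spacing convergence is proved for a chain headed by a leader, and the closed ring is examined in simulation. Later studies of fixed-wing coordination treat wind [3], guiding vector fields [4], and constant-speed flight on ellipses [5]. They establish guarantees for particular control laws.

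For ground vehicles, safe platooning on curved roads is studied in [6], and rectangular inner approximations are used for distributed cruise control in [7]. Liniger and Van Gool [8] regard road curvature as an adversary of a single car. They obtain an analytic invariant set with zero heading error and compute the maximal one numerically. We know of no earlier description of the maximal sets that also preserve the order of a fleet.

Several of our tools are borrowed: the viability theorem [9], path coordinates with a change of time scale [10], and barrier-type correction of a nominal input [11]. The idea of preventing overtaking by a common lower bound on the speed along the path is from [1]. We show that such a bound, allowed to vary with curvature, is also necessary, and we solve the resulting invariance problem exactly.

### C. Our Contributions

For the planar model and corridor specified in Section II, we prove the following.

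- Every coordination set lies in an explicit set $\mathcal K(\mathbf u)$ with $\mathbf u=(u_1,u_2)$ admissible, and each such set is a coordination set (Theorem 1).
- A continuous law with the same information as in [1] realizes all of $\mathcal K(\mathbf u)$, including its boundary (Theorem 2). Central control and preview of the path therefore give no larger coordination set.
- The formation is reached exponentially on open and closed paths, with one scheduled switch if $u_1$ or $u_2$ is too large (Theorem 3).
- For the data of [1], one maximal set has about $2.3$ times the area of the hexagon. For a symmetric curvature range, the attainable gain tends to infinity as the curvature bound approaches the turning limit (Section V).

### D. Paper Organization

Section II states the problem. Section III constructs the sets and proves the upper bound. Section IV gives the control law, Section V makes the comparison with [1], and Section VI concludes. Two technical lemmas are proved in the appendices.

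### E. Notation

We write $[x]_+=\max\{x,0\}$ and $\mathrm{Sat}(x,a,b)=\max\{a,\min\{x,b\}\}$. The median of three numbers is denoted by $\mathrm{med}$. The contingent cone $T_{\mathcal S}(x)$ consists of all limits of $(x_k-x)/\epsilon_k$ with $x_k\in\mathcal S$ and $\epsilon_k\downarrow0$.

A continuous function is *piecewise analytic* if its domain splits into finitely many closed intervals, on each of which it agrees with a function analytic near that interval. Inequalities for its derivative are meant where the derivative exists. Derivatives at endpoints are one-sided.

## II. The Coordination Set Problem for Fixed-Wing UAVs

### A. System Model and Problem Description

Let $\Gamma$ be a $\mathcal C^2$ plane curve with arc length $s\in\mathbb R$ and signed curvature $\kappa(s)$. It is either open, or closed with length $\Lambda$.

**Assumption 1.** The numbers $\kappa_1=\inf\kappa$ and $\kappa_2=\sup\kappa$ are finite. The corridor $P$ is a compact interval with $0$ in its interior, and $1-\kappa_j\rho>0$ for $\rho\in P$ and $j=1,2$.

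Put $\kappa_0=\max\{|\kappa_1|,|\kappa_2|\}$. There are $n\ge2$ UAVs. UAV $i$ has path coordinate $s_i$ and error $\phi_i=(\rho_i,\psi_i)$, where $\rho_i$ is its offset to the left and $\psi_i\in\mathbb S^1$ is its heading relative to the tangent. The dynamics are

$$
\dot s_i=\frac{v_i\cos\psi_i}{1-\kappa(s_i)\rho_i},\qquad
\dot\rho_i=v_i\sin\psi_i,\qquad
\dot\psi_i=\omega_i-\kappa(s_i)\dot s_i, \tag{1}
$$

subject to

$$
v_{\min}\le v_i\le v_{\max},\qquad |\omega_i|\le\omega_{\max}, \tag{2}
$$

where $0<v_{\min}<v_{\max}$ and $\omega_{\max}>0$. If the corridor overlaps itself, the projection onto $\Gamma$ is followed continuously.

The arc distance from UAV $i\ge2$ to its pre-neighbor is $\zeta_i=s_{i-1}-s_i$, and its desired value is $L>0$. On an open path we set $\zeta_1\equiv L$. On a closed path we set $\zeta_1=s_n+\Lambda-s_1$ and $L=\Lambda/n$.

**Definition 1.** Let $\mathcal S\subset P\times\mathbb S^1$ be closed, with the origin in its interior. It is a *coordination set* if, from every state with all $\phi_i\in\mathcal S$ and all $\zeta_i>0$, there are measurable inputs satisfying (2) such that, for all $i$ and $t\ge0$,

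i) $\phi_i(t)\in\mathcal S$ (first principle);

ii) $\zeta_i(t)>0$ (second principle).

The inputs may depend on the whole path and on the states of all UAVs.

**Problem 1 (Maximal Coordination Sets).** Find explicit coordination sets such that every coordination set lies in one of them. On each, find a distributed law that obeys both principles and gives $\phi_i\to\mathbf 0$ and $\zeta_i\to L$.

### B. The Challenge from the Second Principle

Under the first principle alone, a finite union of acceptable sets is acceptable. The second principle destroys this property. On a circle, for example, a follower far enough inside passes a leader just ahead of it on the outside, whatever inputs they use. Two errors may thus be acceptable separately but not together. We must look for a family of sets, since a single largest one need not exist.

We use the following form of the viability theorem.

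**Lemma 1 ([9, Ch. 4]).** Let $\mathcal S\subset\mathbb R^d$ be compact. Let $F$ be an upper semicontinuous set-valued map on $\mathcal S$ with nonempty compact convex values. If $F(x)\cap T_{\mathcal S}(x)\ne\emptyset$ for every $x\in\mathcal S$, then from every point of $\mathcal S$ the inclusion $x'\in F(x)$ has a solution that stays in $\mathcal S$ for all positive times.

## III. Characterization of Coordination Sets

### A. Construction of $\mathcal K(\mathbf u)$

The parameter $u_j$ is a speed along the path that every UAV must be able to hold where the curvature is $\kappa_j$. We call $\mathbf u=(u_1,u_2)$ *admissible* if

$$
v_{\min}\le u_j<v_{\max},\qquad u_j|\kappa_j|<\omega_{\max},\qquad u_j>v_{\min}\ \text{ when }\kappa_j\ne0, \tag{3}
$$

and if $u_1=u_2$ when $\kappa_1=\kappa_2$. For admissible $\mathbf u$ and $\rho\in P$, define

$$
w_j=u_j(1-\kappa_j\rho),\qquad c_j=\frac{\kappa_j}{1-\kappa_j\rho},\qquad
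\sigma_\pm=\min_{j=1,2}\Big\{\frac{\omega_{\max}}{w_j}\pm c_j\Big\},
$$

$$
\ell=\max\Big\{0,\ \ln\frac{v_{\min}}{w_1},\ \ln\frac{v_{\min}}{w_2}\Big\},\qquad
h=\min_{j=1,2}\ln\frac{v_{\max}}{w_j}.
$$

Note that $(\ln w_j)'=-c_j$, $c_1\le c_2$ and $\sigma_\pm>0$. Let

$$
[\rho_-,\rho_+]=\{\rho\in P:\ v_{\min}\le w_j(\rho)\le v_{\max},\ j=1,2\}.
$$

By (3), $\rho_-<0<\rho_+$. Put

$$
B_+(\rho)=\int_\rho^{\rho_+}\sigma_+,\qquad B_-(\rho)=\int_{\rho_-}^\rho\sigma_-,\qquad H_\pm=\min\{h,B_\pm\}.
$$

The two terms in $\sigma_\pm$ have a monotone ratio, so the minimizing index changes at most once. Each term has a logarithmic antiderivative, or a linear one if $\kappa_j=0$. Hence $H_\pm$ are piecewise elementary.

Let $I_\pm$ be the connected component of $\{\rho\in P:\ell\le H_\pm\}$ containing $0$. We define $\mathcal K(\mathbf u)=\mathcal K_+\cup\mathcal K_-$, where

$$
\mathcal K_\pm=\big\{(\rho,\psi):\ \rho\in I_\pm,\ \ 0\le\pm\psi<\tfrac\pi2,\ \ \ell(\rho)\le\ln\sec\psi\le H_\pm(\rho)\big\}. \tag{4}
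$$

Here $\ell$ accounts for the minimum speed, $h$ for the maximum speed, and $B_\pm$ for the room needed to turn parallel to the path.

The reflection $(\rho,\psi,\kappa,\omega)\mapsto-(\rho,\psi,\kappa,\omega)$ exchanges the signs $\pm$ and the indices $1,2$. We often state only one of two reflected assertions.

**Remark 1.** The following facts come directly from the definitions.

i) The functions $\ell,h,H_\pm$ are piecewise analytic, and $\ell$ is convex. Each $H_\pm$ is a minimum of $\mathcal C^1$ functions, so its derivative can only jump downward.

ii) We have $\ell=0$ on $[\rho_-,\rho_+]$, $H_+>0$ on $(\rho_-,\rho_+)$, and $H_+(\rho_+)=0$. Also $I_+=[r_-,\rho_+]$ for some $r_-\le\rho_-$, with $\ell>0$ and $\ell'\le0$ on $[r_-,\rho_-)$.

iii) If $h(\rho_-)=0$, then $h'(\rho_-)>0$ from the right and $r_-=\rho_-$. Indeed, any $w_j$ that equals $v_{\max}$ at $\rho_-$ is strictly decreasing.

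In particular, $\mathcal K(\mathbf u)$ is a compact neighborhood of the origin, and it meets the axis $\psi=0$ in $[\rho_-,\rho_+]$.

**Lemma 2.** $H_+'\ge-\sigma_+$ on $I_+$, and $H_-'\le\sigma_-$ on $I_-$.

*Proof.* See Appendix A. ∎

For $\kappa\in[\kappa_1,\kappa_2]$, define $u(\kappa)$ by requiring that $1/u(\kappa)$ be affine in $\kappa$ and that $u(\kappa_j)=u_j$. The next lemma explains why only the extreme curvatures matter.

**Lemma 3.** Let $(\rho,\psi)\in\mathcal K(\mathbf u)$, $\kappa\in[\kappa_1,\kappa_2]$ and $-\sigma_+(\rho)\le f\le\sigma_-(\rho)$. Then

$$
v=u(\kappa)(1-\kappa\rho)\sec\psi,\qquad \omega=u(\kappa)\big[\kappa+(1-\kappa\rho)f\big]
$$

satisfy (2).

*Proof.* After division by $u(\kappa)$, the four inequalities in (2) are affine in $\kappa$. At $\kappa=\kappa_j$ they read $v_{\min}\le w_j\sec\psi\le v_{\max}$ and $|f+c_j|\le\omega_{\max}/w_j$. These hold by (4) and the definition of $\sigma_\pm$. ∎

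**Theorem 1 (Characterization of Coordination Sets).** Let Assumption 1 hold and $n\ge2$.

i) Every coordination set is contained in $\mathcal K(\mathbf u)$ for some admissible $\mathbf u$.

ii) For every admissible $\mathbf u$, the set $\mathcal K(\mathbf u)$ is a coordination set.

Part i) is proved below. Part ii) follows from Theorem 2.

**Remark 2.** By Theorem 1, every coordination set that is maximal under inclusion is some $\mathcal K(\mathbf u)$. Not every member of the family is maximal. A sufficient condition is that, for both $j$, the function $w_j\sec\psi$ attains both $v_{\min}$ and $v_{\max}$ on $\mathcal K(\mathbf u)$. In that case $\mathcal K(\mathbf u)\subset\mathcal K(\mathbf u')$ forces $\mathbf u'=\mathbf u$.

### B. Necessity of a Common Speed Along the Path

Any UAV may have another directly behind it, with the error that makes the follower advance fastest. The leader must match that advance and remain in the set at the same time.

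**Lemma 4.** Let $\mathcal S$ be a coordination set. Then $\cos\psi>0$ on $\mathcal S$. Put

$$
u_{\mathcal S}(\kappa)=\max_{(\rho,\psi)\in\mathcal S}\frac{v_{\min}\cos\psi}{1-\kappa\rho},\qquad u_j=u_{\mathcal S}(\kappa_j),\qquad w_j=u_j(1-\kappa_j\rho).
$$

For $j=1,2$, we have

$$
v_{\min}\le w_j(\rho)\sec\psi\le v_{\max}\quad\text{on }\mathcal S, \tag{5}
$$

and from every point of $\mathcal S$ the system

$$
\frac{d\rho}{d\tau}=\tan\psi,\qquad \Big|\frac{d\psi}{d\tau}+c_j(\rho)\Big|\le\frac{\omega_{\max}}{w_j(\rho)} \tag{6}
$$

has a solution that stays in $\mathcal S$ for all $\tau\ge0$.

*Proof.* Fix $s_0$, put $\kappa=\kappa(s_0)$, and take $\phi=(\rho,\psi)$ and $\phi^*=(\rho^*,\psi^*)$ in $\mathcal S$. Start UAV 1 at $(s_0,\phi)$, UAV 2 at $(s_0-\epsilon^2,\phi^*)$, and any others in order behind them. Apply inputs provided by Definition 1.

Along some sequence $\epsilon\downarrow0$, the averages over $[0,\epsilon]$ of the inputs of UAVs 1 and 2 converge to pairs $(v,\omega)$ and $(v^*,\omega^*)$ satisfying (2). The states move by $O(\epsilon)$ in this time, and (1) is continuous in the state and linear in the input. Hence $s_1(\epsilon)>s_2(\epsilon)$ and $\phi_1(\epsilon)\in\mathcal S$ give

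$$
\nu:=\frac{v\cos\psi}{1-\kappa\rho}\ge\frac{v^*\cos\psi^*}{1-\kappa\rho^*},\qquad
(v\sin\psi,\ \omega-\kappa\nu)\in T_{\mathcal S}(\phi). \tag{7}
$$

The choice $\phi^*=\mathbf 0$ shows that $\cos\psi>0$. Thus $\mathcal S$ is a compact subset of $P\times(-\pi/2,\pi/2)$.

Now let $\phi^*$ attain $u_{\mathcal S}(\kappa)$. Then $\nu\ge u_{\mathcal S}(\kappa)$, so

$$
v_{\min}\le u_{\mathcal S}(\kappa)(1-\kappa\rho)\sec\psi\le v\le v_{\max}.
$$

Dividing the vector in (7) by $v\cos\psi=\nu(1-\kappa\rho)$ gives a vector $(\tan\psi,f)\in T_{\mathcal S}(\phi)$ with

$$
\Big|f+\frac{\kappa}{1-\kappa\rho}\Big|\le\frac{\omega_{\max}}{u_{\mathcal S}(\kappa)(1-\kappa\rho)}.
$$

By Lemma 1, both conclusions hold with $(\kappa,u_{\mathcal S}(\kappa))$ in place of $(\kappa_j,u_j)$.

Finally, vary $s_0$ so that $\kappa(s_0)\to\kappa_j$. Since $u_{\mathcal S}$ is continuous, (5) follows. The solutions just obtained are uniformly Lipschitz, so a subsequence converges locally uniformly to a solution of (6) in $\mathcal S$. ∎

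*Proof of Theorem 1 i).* Take $\mathbf u$ from Lemma 4. Since (5) holds near the origin, the first and third conditions in (3) hold. If $u_j\kappa_j\le-\omega_{\max}$, then (6) forces $d\psi/d\tau\ge0$. Every solution starting with $\psi>0$ then leaves the corridor, contrary to Lemma 4. Reflection excludes $u_j\kappa_j\ge\omega_{\max}$. So $\mathbf u$ is admissible.

By (5), the points of $\mathcal S$ with $\psi=0$ have $\rho\in[\rho_-,\rho_+]$, and so belong to $\mathcal K(\mathbf u)$.

Let $(\rho^0,\psi^0)\in\mathcal S$ with $\psi^0>0$. Follow a solution of (6) in $\mathcal S$ for as long as $\psi>0$, using the index $j$ that attains the minimum in $\sigma_+(\rho)$. Since $\rho$ increases, at most one change of index is needed. Along this curve $y=\ln\sec\psi$ satisfies, almost everywhere,

$$
\frac{dy}{d\rho}=\frac{d\psi}{d\tau}\ge-\sigma_+(\rho).
$$

Because $\rho$ is bounded, either $\psi$ reaches $0$ or $\liminf_{\tau\to\infty}\psi=0$. In both cases $\rho$ increases to a value $\bar\rho$ with $(\bar\rho,0)\in\mathcal S$, so $\bar\rho\in[\rho_-,\rho_+]$. Integrating and using (5), we obtain

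$$
\ell(\rho)\le y(\rho)\le\min\Big\{h(\rho),\int_\rho^{\bar\rho}\sigma_+\Big\}\le H_+(\rho),\qquad \rho^0\le\rho<\bar\rho.
$$

Hence $[\rho^0,\bar\rho]\subset I_+$ and $(\rho^0,\psi^0)\in\mathcal K_+$. The case $\psi^0<0$ follows by reflection. ∎

## IV. Coordinated Control Law in $\mathcal K(\mathbf u)$

Fix an admissible $\mathbf u$ and write $\mathcal K=\mathcal K(\mathbf u)$. This section uses only the bounds $\kappa_1\le\kappa(s)\le\kappa_2$, so one design serves every path within them. We make each error follow, up to a change of time, the same planar system

$$
\frac{d\rho}{d\tau}=\tan\psi,\qquad\frac{d\psi}{d\tau}=f(\rho,\psi). \tag{8}
$$

### A. Design of the Steering Function

We first remove the jumps of $H_\pm'$. At an interior point of $I_+$ where $H_+=\ell$, the function $H_+-\ell$ has a minimum. By Remark 1 i), neither $H_+'$ nor $\ell'$ can jump there.

We may therefore lower $H_+'$ on a short interval to the left of each jump, away from the set $\{H_+=\ell\}$. By Lemma 2, this can be done so as to give a continuous $q_+$ on $I_+$ with

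$$
-\sigma_+\le q_+\le H_+',\qquad q_+=H_+'\ \text{ near }\{H_+=\ell\}.
$$

Reflection gives a continuous $q_-$ on $I_-$ with $H_-'\le q_-\le\sigma_-$, equal to $H_-'$ near $\{H_-=\ell\}$. From now on, $H_\pm$ and $q_\pm$ are continued as constants outside $I_\pm$, and $\sigma_\pm$ as constants outside $P$.

Choose $k_\rho,k_\psi>0$ with $\pi k_\psi\le2k_\rho\min\{|\rho_-|,\rho_+\}$. With $Y=\mathrm{sign}(\psi)\ln\sec\psi$ and a gain $\gamma>0$, put

$$
f_0=-k_\rho\rho-k_\psi\psi,\qquad
U=q_++\gamma\sqrt{[H_+-Y]_+},\qquad
W=q_--\gamma\sqrt{[H_-+Y]_+},
$$

$$
f=\mathrm{Sat}\big(\mathrm{med}\{W,f_0,U\},\,-\sigma_+,\,\sigma_-\big). \tag{9}
$$

The function $f$ is continuous on $\mathbb R\times(-\pi/2,\pi/2)$ and nonincreasing in $\psi$.

**Lemma 5.** For all sufficiently large $\gamma$, the following statements and their reflections hold.

i) $f\le H_+'$ on the curve $Y=H_+(\rho)$, $\rho\in I_+$.

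ii) $f\ge\ell'$ on the curve $Y=\ell(\rho)$, $r_-<\rho<\rho_-$.

iii) $f(\rho,0)<0$ for $0<\rho\le\rho_+$, and $f=f_0$ near the origin.

*Proof.* See Appendix B. ∎

We fix such a $\gamma$.

**Lemma 6.** Every solution of (8) starting in $\mathcal K$ stays in $\mathcal K$ and satisfies $|\phi(\tau)|\le Ce^{-\beta\tau}$. The constants $C,\beta>0$ do not depend on the solution.

*Proof.* *Invariance.* The field is smooth near the origin, so a solution starting there stays there. Consider a solution at any other point of $\mathcal K$. By Lemma 5 iii), $\psi$ has a strict sign immediately afterwards, and we may take it positive.

While $\psi>0$, the orbit is a graph $Y(\rho)$ with $dY/d\rho=f$. Wherever $Y>H_+$ on $I_+$, monotonicity of $f$ and Lemma 5 i) give $dY/d\rho\le H_+'$. Thus $[Y-H_+]_+$ is nonincreasing and remains zero. Since $H_+(\rho_+)=0$, the orbit cannot reach $\rho_+$ with $\psi>0$. In the same way, Lemma 5 ii) keeps $[\ell-Y]_+$ zero for $\rho\le\rho_-$, and $\ell=0$ on $[\rho_-,\rho_+]$.

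The solution therefore stays in $\mathcal K$ for a further positive time. As $\mathcal K$ is compact, it stays there forever.

*Convergence.* The linearization at the origin is Hurwitz. Hence solutions starting in some open ball $N$ about the origin converge exponentially, with uniform constants. It suffices to show that all solutions in $\mathcal K$ reach $N$ within a common time. If not, the Arzelà–Ascoli theorem gives a solution that stays in $\mathcal K\setminus N$ forever.

Suppose that along it $\rho>0$ for all large $\tau$. By Lemma 5 iii), $\psi$ then vanishes at most once more. So $\rho$ is eventually monotone and converges, and Barbalat's lemma gives $\psi\to0$. The limit is an equilibrium in $\mathcal K\setminus N$, which Lemma 5 iii) excludes. The case $\rho<0$ is symmetric. Thus $\rho=0$ at arbitrarily large times.

Now consider

$$
V=\ln\sec\psi-\int_0^\rho f(z,0)\,dz,\qquad
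\frac{dV}{d\tau}=\tan\psi\,\big[f(\rho,\psi)-f(\rho,0)\big]\le0.
$$

Along the solution, $V$ is bounded and $dV/d\tau$ is uniformly continuous, so $dV/d\tau\to0$. However, $f(0,\cdot)$ is nonincreasing and equals $-k_\psi\psi$ near $0$. Hence $dV/d\tau$ is strictly negative on the compact set $(\mathcal K\setminus N)\cap\{\rho=0\}$, a contradiction. ∎

### B. Control Law and Convergence

Let $v^\star=\min\{v_{\max},\omega_{\max}/\kappa_0\}$, with $v^\star=v_{\max}$ if $\kappa_0=0$. This is the highest constant speed at which all of $\Gamma$ can be flown, and (3) gives $v^\star>v_{\min}$. Choose $0<D<L$ and $0<v_c<\bar v<v^\star$, and put

$$
\chi(\zeta)=\mathrm{Sat}\Big(v_c\,\frac{\zeta-D}{L-D},\,0,\,\bar v\Big).
$$

> **Algorithm 1.** Control law of UAV $i$.
>
> **Input:** $\rho_i$, $\psi_i$, $\kappa=\kappa(s_i)$, $\zeta_i$.
>
> 1. Set $g_i=(1-\kappa\rho_i)\sec\psi_i$ and $b_i=\kappa+(1-\kappa\rho_i)f(\phi_i)$.
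> 2. Set $\bar\nu_i=1/\max\{g_i/v_{\max},\,|b_i|/\omega_{\max}\}$.
> 3. Set $\nu_i=\mathrm{Sat}(\chi(\zeta_i),\,u(\kappa),\,\bar\nu_i)$.
> 4. Return $v_i=\nu_ig_i$ and $\omega_i=\nu_ib_i$.

The law is continuous for errors in a neighborhood of $\mathcal K$, so solutions exist. The results below hold for every solution.

**Theorem 2 (Validation of Both Principles).** Suppose $\phi_i(0)\in\mathcal K$ and $\zeta_i(0)>0$ for all $i$. Under Algorithm 1, the inputs satisfy (2), each $\phi_i$ stays in $\mathcal K$, and

$$
\zeta_i(t)\ge\frac{\min_j u_j}{\max_j u_j}\,\min\{\zeta_i(0),D\},\qquad t\ge0. \tag{10}
$$

Moreover, $\phi_i(t)\to\mathbf 0$ exponentially, with constants independent of $n$ and of the initial state.

*Proof.* Substitution in (1) gives

$$
\dot s_i=\nu_i,\qquad \dot\phi_i=\nu_i(1-\kappa\rho_i)\,\big(\tan\psi_i,\ f(\phi_i)\big).
$$

This is (8) under a time change whose rate is bounded above and away from zero. Lemma 6 gives the assertions about $\phi_i$. By Lemma 3, $u(\kappa)\le\bar\nu_i$ and $u(\kappa)g_i\ge v_{\min}$. So $u(\kappa)\le\nu_i\le\bar\nu_i$, and (2) holds.

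For a UAV with a pre-neighbor, define the time gap

$$
\theta_i=\int_{s_i}^{s_i+\zeta_i}\frac{ds}{u(\kappa(s))}.
$$

When $\zeta_i\le D$, we have $\nu_i=u(\kappa(s_i))$. Therefore, with indices modulo $n$ on a closed path,

$$
\dot\theta_i=\frac{\nu_{i-1}}{u(\kappa(s_{i-1}))}-1\ge0.
$$

Together with $\zeta_i/\max_ju_j\le\theta_i\le\zeta_i/\min_ju_j$, this gives (10). ∎

The proof of Theorem 1 is now complete.

**Theorem 3 (Convergence of Arc Distances).** Let the initial state be as in Theorem 2, and let $\Gamma$ be open or closed.

i) If $\max_ju_j<v^\star$, choose $v_c>\max_ju_j$. Then Algorithm 1 gives $\zeta_i(t)\to L$ exponentially for all $i$.

ii) For any admissible $\mathbf u$, choose $v_{\min}<u_0<v_c$. There is a time $T$, independent of $n$ and of the initial state, with the following property. If all UAVs switch at time $T$ to Algorithm 1 for $(u_0,u_0)$, then both principles continue to hold for $\mathcal K(\mathbf u)$, and $\phi_i\to\mathbf 0$ and $\zeta_i\to L$ exponentially.

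The convergence rate of the arc distances may depend on $n$ and on the initial state.

*Proof.* i) Since $\phi_i\to\mathbf 0$ and $f(\mathbf 0)=0$, eventually $\bar\nu_i>\bar v$. From then on,

$$
\nu_i=\max\{u(\kappa(s_i)),\chi(\zeta_i)\}.
$$

Put $e_i=\zeta_i-L$. Then $\nu_i-v_c$ has the sign of $e_i$. On bounded sets of nonzero $e_i$, the ratio $(\nu_i-v_c)/e_i$ lies between two positive constants.

*Case 1: $\Gamma$ is open.* Here $\nu_1=v_c$, and $\dot e_i=(\nu_{i-1}-v_c)-(\nu_i-v_c)$ for $i\ge2$. If the first term decays exponentially, then $e_i$ is bounded by the sign property. The bounds on the ratio then show that $e_i$ and $\nu_i-v_c$ decay exponentially. The claim follows by induction.

*Case 2: $\Gamma$ is closed.* Here $\sum_ie_i=0$ and $|e_i|\le\Lambda$. We use a one-sided version of the usual argument for consensus on a balanced graph [12]. Put

$$
z_i=[\chi(\zeta_i)-v_c]_+=[\nu_i-v_c]_+,\qquad
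Q=\sum_i\int_L^{\zeta_i}[\chi(\zeta)-v_c]_+\,d\zeta.
$$

Then

$$
\dot Q=\sum_iz_i(\nu_{i-1}-\nu_i)\le\sum_iz_i(z_{i-1}-z_i)
=-\frac12\sum_i(z_i-z_{i-1})^2\le-\frac{1}{2n}\max_iz_i^2.
$$

The last step uses the Cauchy–Schwarz inequality and the fact that some $z_i$ is zero. Both $Q$ and $\max_iz_i^2$ lie between positive multiples of $\sum_i[e_i]_+^2$. So $Q$ decays exponentially, and so does $\sum_i|e_i|=2\sum_i[e_i]_+$.

ii) The pair $(u_0,u_0)$ is admissible, and the origin is stable for its system (8). Hence solutions of that system starting in some neighborhood of the origin stay in $\mathcal K(\mathbf u)\cap\mathcal K(u_0,u_0)$. By Theorem 2, all errors lie in this neighborhood at a common time $T$. Apply Theorem 2 and part i) from time $T$. ∎

**Remark 3.** The condition in i) holds for every admissible $\mathbf u$ if $|\kappa_1|=|\kappa_2|$ or $\kappa_0\le\omega_{\max}/v_{\max}$. It also holds whenever $u_1=u_2$. In particular, no switch is needed for a design based on the symmetric curvature bound of [1].

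Requiring a fixed positive separation on every path reduces the family to one parameter.

**Corollary 1 (Positive Separation).** Fix $D>0$ and $\kappa_1,\kappa_2,P$ as in Assumption 1. Let $\mathcal S\subset P\times\mathbb S^1$ be a closed neighborhood of the origin. Suppose that, on every open path with curvature in $[\kappa_1,\kappa_2]$, the conditions $\phi_i\in\mathcal S$ for all $i$ and $\zeta_i\ge D$ for $i\ge2$ can be maintained whenever they hold initially. Then $\mathcal S\subset\mathcal K(u,u)$ for some admissible $(u,u)$. Conversely, every such $\mathcal K(u,u)$ has this property.

*Proof.* Repeat the proof of Lemma 4 with UAV 2 exactly $D$ behind UAV 1. The curvatures at the two positions can now be chosen independently. We obtain (5) and (6) with $u_1=u_2=\max_ju_{\mathcal S}(\kappa_j)$, and the proof of Theorem 1 i) uses nothing else. The converse is (10), with any $L>D$. ∎

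## V. Comparison with the Hexagonal Design

The set used in [1] is $\{|\rho|\le R_1,\ |\psi|\le a,\ |a\rho+R_1\psi|\le aR_1\}$, of area $3aR_1$. In this section $\kappa_2=-\kappa_1=\kappa_0>0$ and $R_0=1/\kappa_0$. All numbers are evaluations of the formulas above; no flight simulation is involved.

### A. A Numerical Example

The data of [1] are $v_{\min}=10$ m/s, $v_{\max}=25$ m/s, $\omega_{\max}=0.2$ rad/s and $R_0=500$ m. The optimized hexagon has $a=0.6303$ and $R_1=122.13$ m, so its area is about $231$ m·rad.

Take $P=[-400,400]$ m and $x=\rho/R_0$. By (4), $\mathcal K(15,15)$ is given by

$$
\tfrac23\cos\psi\le1-|x|,\qquad
1+|x|\le\tfrac53\cos\psi,\qquad
1+x\,\mathrm{sign}\,\psi\le\tfrac43(\cos\psi)^{3/17}.
$$

This set contains the whole rectangle $[-R_1,R_1]\times[-a,a]$. Numerical quadrature gives an area of about $538$ m·rad.

It also contains $(\pm R_0/3,0)$ and $(0,\arccos\frac35)$, so it is maximal by Remark 2. It does not contain $(3R_0/7,0)$, which lies in $\mathcal K(17.5,17.5)$. For these data, therefore, no coordination set contains all the others.

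### B. Paths Near the Turning Limit

**Corollary 2 (Optimal Area).** Fix $\kappa_2=-\kappa_1=\kappa_0>0$, $v_{\min}$, $v_{\max}$ and $P$. Let $\kappa_0v_{\min}/\omega_{\max}=1-\epsilon$. As $\epsilon\downarrow0$, the supremum of the areas of coordination sets is

$$
(\sqrt3+o(1))\,R_0\,\epsilon^2.
$$

Every hexagon satisfying the design inequalities of [1] has area $O(\epsilon^{5/2})$.

*Proof.* For small $\epsilon$, the admissible pairs are $u_j=v_{\min}/(1-\epsilon x_j)$ with $0<x_j<1$. All estimates below are uniform in $x_1,x_2$. We have $\rho_-=-R_0\epsilon x_1$, $\rho_+=R_0\epsilon x_2$ and

$$
\sigma_+(\rho)=\frac{\kappa_0\,\epsilon\,(1-x_1)}{(1-\epsilon)(1+\kappa_0\rho)}\quad\text{on }P.
$$

For $\rho<\rho_-$, convexity gives $\ell\ge\kappa_0(\rho_--\rho)$, while $B_+=O(\epsilon)(\rho_+-\rho)$. So $\rho_--r_-=O(\epsilon^2)$, and this part of $\mathcal K_+$ has area $O(\epsilon^3)$.

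On $[\rho_-,\rho_+]$ we have $H_+=B_+$, and the upper boundary is

$$
\psi=(1+o(1))\sqrt{2\kappa_0\epsilon(1-x_1)(\rho_+-\rho)}.
$$

Integrating and adding the reflected half gives the area

$$
\Big[\frac{2\sqrt2}{3}(x_1+x_2)^{3/2}\big(\sqrt{1-x_1}+\sqrt{1-x_2}\big)+o(1)\Big]R_0\epsilon^2.
$$

For fixed $x_1+x_2$, concavity shows that the main term is largest when $x_1=x_2$. Its maximum is $\sqrt3$, at $x_1=x_2=3/4$. Theorem 1 gives the first claim.

The inequalities of [1, Lemma 3] imply

$$
\frac{\kappa_0}{1-\kappa_0R_1}\le\frac{\omega_{\max}}{v_{\min}},\qquad
\Big(\frac a{R_1}\Big)^2+\kappa_0^2\le\Big(\frac{\omega_{\max}}{v_{\min}}\Big)^2.
$$

Hence $R_1\le R_0\epsilon$ and $a=O(\epsilon^{3/2})$, which proves the second claim. ∎

## VI. Conclusion

We have found the exact limits that invariance and preservation of order place on a coordination set for identical planar fixed-wing UAVs. Every such set lies in one of the sets (4), which depend on the path only through its extreme curvatures. Each of these is realized by a continuous pre-neighbor law, and the formation is reached on open and closed paths with at most one scheduled switch.

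The results concern sets that are the same at every point of the path, and separation is measured along the path. Position-dependent sets, wind, and three-dimensional flight are not covered.

## Appendix A: Proof of Lemma 2

Let $E=h-B_+$ on $I_+$, so that $E'=h'+\sigma_+$ and $E(\rho_+)\ge0$. We show that once $E'$ is negative, it stays negative as $\rho$ increases.

The ratio $w_1/w_2$ is nondecreasing, since its logarithmic derivative is $c_2-c_1$. So the region $w_1<w_2$ lies to the left of the region $w_1\ge w_2$. Either may be empty.

In the left region $h'=c_2$, and

$$
w_2E'=\min\Big\{(\omega_{\max}+u_1\kappa_1)\frac{w_2}{w_1}+u_2\kappa_2,\ \ \omega_{\max}+2u_2\kappa_2\Big\}.
$$

This is nonincreasing, because $\omega_{\max}+u_1\kappa_1>0$. In the right region $h'=c_1$ and $\sigma_+=\omega_{\max}/w_1+c_1$, so $w_1E'=\omega_{\max}+2u_1\kappa_1$ is constant. Between the regions, $E'$ jumps by $c_1-c_2\le0$. This proves the assertion about $E'$.

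Thus $E$ is first nondecreasing and then decreasing, where either part may be absent. On the decreasing part, $E\ge E(\rho_+)\ge0$. It follows that $H_+-B_+=\min\{E,0\}$ is nondecreasing, which means $H_+'\ge-\sigma_+$. The other inequality follows by reflection. ∎

## Appendix B: Proof of Lemma 5

We claim that, for all large $\gamma$,

$$
q_--H_+'\le\gamma\sqrt{H_++H_-}\quad\text{on }I_+, \tag{11}
$$

$$
\ell'-q_+\le\gamma\sqrt{H_+-\ell}\quad\text{on }(r_-,\rho_-), \tag{12}
$$

$$
q_-<\gamma\sqrt{H_-}\quad\text{on }[0,\rho_+]. \tag{13}
$$

The left sides are bounded. By compactness, it suffices to check each inequality near the zeros of its radicand in the closed interval. We use the fact that a nonnegative piecewise analytic function is nonincreasing just to the left of a zero and nondecreasing just to the right.

*Inequality (11).* By Remark 1 ii), the only possible zeros are $\rho_\pm$. Near such a zero, $q_-=H_-'$.

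If $\rho_+$ is a zero, then $B_-(\rho_+)>0$ gives $H_-=h\ge H_+$ just to its left. Hence $(H_--H_+)'\le0$ there.

If $\rho_-$ is a zero, then $h(\rho_-)=0$, so $r_-=\rho_-$ by Remark 1 iii). Just to its right, $H_+=h\ge H_-$, and hence $(H_+-H_-)'\ge0$. In both cases the left side of (11) is nonpositive.

*Inequality (12).* Let $z$ be a zero of $\Delta=H_+-\ell$. Near $z$, the left side equals $-\Delta'$, which is nonpositive just to the right of $z$.

If $z>r_-$, then $z$ is an interior minimum at which $\Delta'$ does not jump, so $\Delta'(z)=0$. On the left of $z$, therefore, $\Delta$ either vanishes identically or has a zero of finite order at least two. In both cases $|\Delta'|\le C\sqrt\Delta$ nearby.

*Inequality (13).* The only possible zero is $\rho_+$. In that case $h(\rho_+)=0$, and $q_-=h'<0$ at and just to the left of $\rho_+$, by the reflection of Remark 1 iii).

Now choose $\gamma$ so that (11)–(13) and their reflections hold.

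On $Y=H_+$, we have $U=q_+\le H_+'$, and $W\le H_+'$ by (11). So the median in (9) is at most $H_+'$. Since $-\sigma_+\le H_+'$ by Lemma 2, statement i) follows.

On $Y=\ell$ with $r_-<\rho<\rho_-$, the choice of gains gives $f_0\ge0\ge\ell'$, and (12) gives $U\ge\ell'$. So the median is at least $\ell'$. Since $\sigma_->0\ge\ell'$, statement ii) follows.

For $\psi=0$ and $0<\rho\le\rho_+$, we have $f_0<0$, and $W<0$ by (13). Hence $f<0$. At the origin, (13) and its reflection give $W<0=f_0<U$, and $\sigma_\pm>0$. So $f=f_0$ nearby, which proves iii). ∎

## References

[1] H. Chen, Y. Cong, X. Wang, X. Xu, and L. Shen, "Coordinated path following control of fixed-wing unmanned aerial vehicles," arXiv:1906.05453, 2019.

[2] Y. Lan, G. Yan, and Z. Lin, "Synthesis of distributed control of coordinated path following based on hybrid approach," *IEEE Trans. Autom. Control*, vol. 56, no. 5, 2011.

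[3] H. Chen, X. Wang, L. Shen, and Y. Yu, "Coordinated path following control of fixed-wing unmanned aerial vehicles in wind," *ISA Trans.*, vol. 122, 2022.

[4] W. Yao, H. G. de Marina, Z. Sun, and M. Cao, "Distributed coordinated path following using guiding vector fields," arXiv:2103.12372, 2021.

[5] D. Vela Calcerrada, J. Bautista Villar, J. Hinojosa Hidalgo, and H. García de Marina, "Distributed guidance for the coordination of fixed-wing drones on elliptic paths," arXiv:2612.40599.

[6] X. Chen, Z. Tang, K. H. Johansson, and J. Mårtensson, "Safe platooning control of connected and autonomous vehicles on curved multi-lane roads," arXiv:2502.10180, 2025.

[7] S. Sadraddini, S. Sivaranjani, V. Gupta, and C. Belta, "Provably safe cruise control of vehicular platoons," arXiv:1706.01195, 2017.

[8] A. Liniger and L. Van Gool, "Safe motion planning for autonomous driving using an adversarial road model," arXiv:2005.07691, 2020.

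[9] J.-P. Aubin and A. Cellina, *Differential Inclusions: Set-Valued Maps and Viability Theory*. Springer, 1984.

[10] C. Samson, "Control of chained systems: Application to path following and time-varying point-stabilization of mobile robots," *IEEE Trans. Autom. Control*, vol. 40, no. 1, 1995.

[11] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[12] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.
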